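\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\pspan}{pspan}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\iv}[2]{[\![#1,#2]\!]}
\newcommand{\bbm}{\begin{bmatrix}}
\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
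\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\vm}{\boldsymbol{\mu}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Reversible ear decompositions of positive spanning sets,\\
with a normal form for all positive bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cornaz, Kerleau and Royer proved that a matrix positively spans $\R^n$ exactly when
it is equivalent to a matrix $[\,\mI_n\ \mT\,]$ in which the first nonzero entry of
every row of $\mT$ is negative. This form encodes an ear decomposition, and it leaves
the later entries of each row arbitrary. We show that the last nonzero entry of every
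row can be made negative as well. A single basis then carries at least $2^{s-1}$ ear
decompositions, where $s$ is the number of columns of $\mT$. Every ear decomposition
has such a reversible form, and this form is essentially unique. We also determine
all sign conditions on the rows that can be imposed on every prescribed ear
decomposition, and none is stronger than ours. As applications, we parametrize the
positive bases of every size by three matrices subject only to sign conditions, we
describe critical matrices in every dimension, and we correct the criterion that
relates critical matrices to positive bases.
\end{abstract}

\paragraph{Keywords} Positive spanning sets; Positive bases; Ear decomposition;
Strongly connected digraphs; Gale diagrams; Sign patterns.

\paragraph{2020 Mathematics Subject Classification} 05C20; 15A21; 15B35; 52B35.

\section{Introduction}

Gaussian elimination runs in two phases. The forward phase produces an echelon form,
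which is enough to read off the rank. The backward phase normalizes entries that the
first phase left arbitrary, and makes the outcome unique. This paper supplies a
backward phase for the echelon form of positive spanning sets.

A positive spanning set, or PSS, is a matrix whose columns generate the whole space
as a convex cone, and a positive basis is a PSS from which no column can be
removed~\cite{Davis}. Both serve as sets of search directions in derivative-free
optimization~\cite{KLT}. Positive bases have been studied through
partitions~\cite{Reay}, through Gale diagrams~\cite{Shephard}, and through a
recursion involving so-called critical vectors~\cite{Romanowicz}. More recently, PSSs
have been parametrized by their null spaces~\cite{MHLM}.

The work closest to ours is that of Cornaz, Kerleau and Royer~\cite{CKR}, who carried
the ear decomposition of strongly connected digraphs over to matrices. Their main
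result~\cite[Theorem 4.1]{CKR} brings any PSS to a form made of an identity block and
a staircase of negative entries, with no information on the entries to the right of
the staircase. They go on to describe the positive bases of $\R^n$ of sizes $n+2$ and
$2n-1$, in addition to the classical sizes $n+1$ and $2n$. These descriptions have
since appeared in data selection for regression~\cite{Zhang}. For the other sizes,
they propose a reduction to critical matrices, which they determine in dimensions $1$
and $2$.

In this paper, we strengthen that main result. Every ear decomposition of a PSS has
an essentially unique basis in which, outside the identity block, each row both
begins and ends with a negative entry (Theorem~\ref{th:main}). The columns can then
be read from either end, and each reading gives an ear decomposition. A dual form
covers the matrices that are not PSSs. We then determine all the sign conditions on
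rows, and all the families of column orders, that can be imposed on every prescribed
ear decomposition (Theorem~\ref{th:rules} and Corollary~\ref{cor:orders}). Even when
the decomposition may be chosen freely, none of the sign vectors that we allow can be
forbidden (Proposition~\ref{prop:cube}). Finally, we obtain an explicit normal form
for positive bases of all sizes (Theorem~\ref{th:pb}) and a description of critical
matrices in all dimensions (Theorem~\ref{th:critical}). We also show that one
direction of the reduction in~\cite[Theorem 5.2]{CKR} fails, and we repair it.

Our arguments are elementary and use two classical tools. One is the lexicographic
ratio test of the simplex method~\cite{DOW}. The other is Shephard's geometric
criterion for positive bases~\cite{Shephard}, on which our treatment of minimality
rests.

The paper is organized as follows. Section~\ref{sec:pss} collects known facts on PSSs
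and their ears. Section~\ref{sec:main} contains the main theorem, and
Section~\ref{sec:opt} studies its optimality. Positive bases are treated in
Section~\ref{sec:pb}.

\paragraph{Notations}
We write $\iv{a}{b}$ for the set of integers from $a$ to $b$, $\ve_j$ for the
coordinate vectors, and $\sgn(\vv)$ for the sign vector of $\vv$. Inequalities between
vectors or matrices hold entrywise, and blocks of a matrix may be empty. The columns
of $\mM$ indexed by $S$ form the matrix $\mM_S$, and $\pspan(\mM)$ is the set of
nonnegative combinations of the columns of $\mM$. As in~\cite{CKR}, we write
$\mM\equiv\mM'$ if $\mM'$ is obtained from $\mM$ by a nonsingular left multiplication,
a permutation of the columns and a positive rescaling of the columns. Permuting or
positively rescaling the rows of $\mT$ does not change the class of
$[\,\mI_n\ \mT\,]$.

\section{Positive spanning sets and their ears}
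\label{sec:pss}

This section recalls known material in the form that we need. We include the short
proofs.

\subsection{Gale vectors and tableaux}

A matrix $\mM\in\R^{n\times m}$ is a \emph{PSS} if $\pspan(\mM)=\R^n$. Equivalently,
it has rank $n$ and a null vector whose entries are all positive~\cite{Davis}.

Suppose that $\mM$ has rank $n$ and that $s=m-n\ge1$. Let the columns of
$\mZ\in\R^{m\times s}$ form a basis of $\ker\mM$. The rows $\vz_1,\dots,\vz_m$ of
$\mZ$ are the \emph{Gale vectors} of $\mM$. They are defined up to a common
invertible linear map, and every spanning family of $m>s$ vectors of $\R^s$ arises in
this way. The null vectors of $\mM$ are the vectors $(\vz_e^\top\vl)_e$ with
$\vl\in\R^s$. Thus $\mM$ is a PSS if and only if some linear form is positive on all
the $\vz_e$. In that case they generate a pointed cone, the \emph{Gale cone} of
$\mM$. Two distinct columns are \emph{twins} if their Gale vectors are positive
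multiples of each other.

Let $F=(f_1,\dots,f_s)$ be such that $\vz_{f_1},\dots,\vz_{f_s}$ is a basis of $\R^s$,
and let $B$ be the set of the other indices. No nonzero null vector vanishes on $F$,
so $\mM_B$ is nonsingular. The \emph{tableau} of $F$ is $\mT=\mM_B^{-1}\mM_F$, with
rows indexed by $B$. We have $\mM\equiv[\,\mI_n\ \mT\,]$, and every equivalence of this
shape comes from a tableau, up to row order and positive scalings. Since null vectors
satisfy $\vx_B=-\mT\vx_F$,
\begin{equation}\label{eq:tab}
 \vz_e=-\sum_{j=1}^s \mT_{e,j}\,\vz_{f_j}\qquad\text{for all } e\in B.
\end{equation}
Replacing one element of $F$ amounts to one Gaussian pivot on $\mT$.

\begin{proposition}[Shephard~\cite{Shephard}]\label{prop:shephard}
Let $\mM$ be a PSS. Removing column $e$ leaves a PSS if and only if some
$\vl\in\R^s$ satisfies $\vz_e^\top\vl<0\le\vz_f^\top\vl$ for all $f\ne e$. Moreover,
$\mM$ is a positive basis if and only if every extreme ray of its Gale cone contains
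the Gale vectors of at least two columns.
\end{proposition}
\begin{proof}
Column $e$ can be removed exactly when it is a nonnegative combination of the others,
which is the stated condition on null vectors. By Farkas' lemma, no column can be
removed if and only if each $\vz_e$ is a nonnegative combination of the other Gale
vectors. The second claim follows, because a pointed polyhedral cone is generated by
a family of its elements exactly when that family has a nonzero vector on each
extreme ray.
\end{proof}

\subsection{Ear decompositions}

\begin{definition}[Ear decomposition]
An \emph{ear decomposition} of a PSS $\mM\in\R^{n\times(n+s)}$ is an ordered partition
$(E_1,\dots,E_s)$ of the column indices into $s$ nonempty sets, called \emph{ears},
such that each union $E_1\cup\dots\cup E_i$ is the support of a nonnegative null
vector. A \emph{transversal} is a list $F=(f_1,\dots,f_s)$ with $f_i\in E_i$.
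\end{definition}

\begin{lemma}\label{le:ears}
\leavevmode
\begin{enumerate}
\item[(i)] Every PSS has an ear decomposition.
\item[(ii)] Every transversal has a tableau. The first nonzero entry of row
$e\in E_i\setminus\{f_i\}$ lies in column $i$ and is negative.
\item[(iii)] Conversely, suppose that each row of $\mT$ has a negative first nonzero
entry. Then $[\,\mI_n\ \mT\,]$ is a PSS. It has an ear decomposition whose $i$th ear
consists of column $i$ of $\mT$ and of the identity columns whose row starts in
column $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a maximal chain
$\emptyset=S_0\subsetneq\dots\subsetneq S_p=\iv{1}{n+s}$ of supports of nonnegative
null vectors $\vx^0,\dots,\vx^p$, and let $E_i=S_i\setminus S_{i-1}$. Let $\vy$ be a
null vector supported in $S_i$, and set $\tau=\min_{e\in E_i}y_e/x^i_e$. For large
$c$, the null vector $\vy-\tau\vx^i+c\,\vx^{i-1}$ is nonnegative. Its support contains
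$S_{i-1}$ and is strictly contained in $S_i$. By maximality, $\vy-\tau\vx^i$ is
supported in $S_{i-1}$. Hence the independent vectors $\vx^1,\dots,\vx^p$ span the
null space, and $p=s$.

(ii) Take as $i$th column of $\mZ$ a nonnegative null vector with support
$E_1\cup\dots\cup E_i$. For $e\in E_i$, the first $i-1$ entries of $\vz_e$ vanish and
the $i$th is positive. So $\vz_{f_1},\dots,\vz_{f_s}$ is a basis, and $\vz_e$ is a
combination of $\vz_{f_i},\dots,\vz_{f_s}$ with a positive coefficient on
$\vz_{f_i}$. Now apply~\eqref{eq:tab}.

(iii) Given $i$, set $\lambda_j=0$ for $j>i$ and $\lambda_i=1$. Choose
$\lambda_{i-1},\dots,\lambda_1$ large enough, in this order. The null vector
$(-\mT\vl,\vl)$ is then nonnegative, and its support is the union of the first $i$
ears.
\end{proof}

The proof of (ii) also shows that $E_{i+1}\cup\dots\cup E_s$ indexes the Gale vectors
lying on a face of dimension $s-i$ of the Gale cone. An ear decomposition is thus
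determined by a complete flag of faces.

Lemma~\ref{le:ears} is a reformulation of~\cite[Theorem 4.1(i)]{CKR}. To see this,
sort the rows of a tableau by ear, scale their leading entries to $-1$, and move to
the right the columns in which no row starts. The result is an \emph{IN matrix}
$[\,\mI_n\ \mN\ \mX\,]$, whose staircase block $\mN$ is a \emph{negative row echelon
matrix} in the terminology of~\cite{CKR}.

\section{Reversible ear decompositions}
\label{sec:main}

We now use the freedom in the choice of a transversal to control the entries that
follow the leading ones. We first describe the effect of this choice, and then derive
the main theorem and its counterpart for digraphs.

\subsection{A backward phase}

Fix an ear decomposition and a transversal $F$. By Lemma~\ref{le:ears}(ii), for every
$e\in E_i$ we can write uniquely
\begin{equation}\label{eq:offset}
 \vz_e=\alpha_e\Big(\vz_{f_i}-\sum_{j>i}t_{e,j}\,\vz_{f_j}\Big),\qquad \alpha_e>0.
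\end{equation}
We call $\vt_e=(t_{e,j})_{j>i}\in\R^{s-i}$ the \emph{offset} of $e$. Thus
$\vt_{f_i}=\zero$, and for $e\ne f_i$ row $e$ of the tableau equals
$\alpha_e(0,\dots,0,-1,\vt_e^\top)$.

A \emph{signed lexicographic order} is given by an ordering of the coordinates and by
signs $\varepsilon_j\in\{-1,1\}$. We have $\vu\prec\vv$ if
$\varepsilon_ju_j<\varepsilon_jv_j$ at the first coordinate $j$, in that ordering, at
which $\vu$ and $\vv$ differ. This is a total order, and whether $\vu\preceq\vv$ holds
depends only on $\sgn(\vu-\vv)$.

\begin{proposition}\label{prop:back}
For each $i\in\iv{1}{s}$, let $\preceq_i$ be a signed lexicographic order on
$\R^{s-i}$. Every ear decomposition with $s$ ears has a transversal such that
$\vt_e\preceq_i\zero$ for all $i$ and all $e\in E_i$. This transversal is unique up to
replacing its elements by twins, and it is reached from any transversal in at most
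$s-1$ pivots.
\end{proposition}
\begin{proof}
By~\eqref{eq:offset}, the offsets in $E_i$ depend only on $f_i,\dots,f_s$. For
$e,f\in E_i$, we have
\[
 \vz_e=\alpha_e\Big(\alpha_f^{-1}\vz_f-\sum_{j>i}(t_{e,j}-t_{f,j})\,\vz_{f_j}\Big).
\]
Hence replacing $f_i$ by $f$ turns the offset of each $e\in E_i$ into
$\alpha_f(\vt_e-\vt_f)$. For $i=s-1,\dots,1$ in turn, replace $f_i$ by an element of
$E_i$ whose current offset is largest for $\preceq_i$. After this step, all offsets in
$E_i$ are $\preceq_i\zero$, and the later steps do not change them. There is no
condition on $E_s$, whose offsets are empty.

For uniqueness, let $F$ and $F'$ both have the property. Assume by downward induction
that $f_j$ and $f'_j$ are equal or twins for all $j>i$. Let $\vt$ be the offset of
$f'_i$ with respect to $F$. The offset of $f_i$ with respect to $F'$ then has the same
sign vector as $-\vt$. Therefore $\vt\preceq_i\zero$ and $-\vt\preceq_i\zero$. It
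follows that $\vt=\zero$, so $f_i$ and $f'_i$ are equal or twins.
\end{proof}

\subsection{A two-sided certificate for positive spanning sets}

\begin{definition}[Reversible matrix]
A nonzero vector is \emph{positive-ended} (resp.\ \emph{negative-ended}) if its first
and last nonzero entries are positive (resp.\ negative). A matrix is
\emph{reversible} if all its rows are negative-ended.
\end{definition}

No cancellation occurs at the extreme positions of a sum of positive-ended vectors.
Such a sum is therefore positive-ended. It starts where the earliest summand starts,
and it ends where the latest summand ends.

\begin{theorem}\label{th:main}
Let $\mM\in\R^{n\times m}$.
\begin{enumerate}
\item[(i)] $\mM$ is a PSS if and only if $\mM\equiv[\,\mI_n\ \mT\,]$ with $\mT$
reversible.
\item[(ii)] If $\mM$ is a PSS, each of its ear decompositions has a transversal whose
tableau is reversible. This transversal is unique up to twins, and it is reached from
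any transversal in at most $m-n-1$ pivots.
\item[(iii)] $\mM$ is not a PSS if and only if, for some $\ell\in\iv{0}{n-1}$ and
$q\ge0$,
\begin{equation}\label{eq:nonpss}
 \mM\equiv\bbm \mI_\ell&\mT&\zero&\mX\\ \zero&\zero&\mI_q&\mA\\
 \zero&\zero&\zero&\zero\ebm,
\end{equation}
where $\mT$ is reversible and every column of $\mA$ is positive-ended. One can take
for $\ell$ the dimension of the largest linear subspace of $\pspan(\mM)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\preceq_i$ compare the coordinates in the order $s,s-1,\dots,i+1$, with all
$\varepsilon_j=1$. A row $(0,\dots,0,-1,\vt_e^\top)$ is negative-ended exactly when
$\vt_e\preceq_i\zero$. Hence (ii) is a case of Proposition~\ref{prop:back}.
Statement (i) follows from (ii) and Lemma~\ref{le:ears}.

If~\eqref{eq:nonpss} holds, row $\ell+1$ of the right-hand side is nonnegative, so
$\mM$ is not a PSS. Conversely, suppose that $\mM$ is not a PSS. The subspace
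$L=\pspan(\mM)\cap-\pspan(\mM)$ then has dimension $\ell<n$. If a nonnegative
combination of columns lies in $L$, each column with a positive coefficient has its
opposite in $\pspan(\mM)$, and thus lies in $L$. This has two consequences.

First, the columns lying in $L$ positively span $L$. By (i), some of them form a basis
of $L$ in which these columns read $[\,\mI_\ell\ \mT\,]$ with $\mT$ reversible. This
step is void when $\ell=0$.

Second, the images of the other columns in $\R^n/L$ admit no nontrivial nonnegative
dependence. Let $q$ be the dimension of their span. We claim that $q$ of them form an
ordered basis in which all of them have positive-ended coordinates. This is clear if
they are linearly independent. Otherwise, Gordan's lemma gives a linear form that is
positive on all of them, so they are the Gale vectors of a PSS. The claim then follows
from (ii) and~\eqref{eq:tab}.

The $\ell+q$ selected columns are linearly independent. Extending them to a basis of
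$\R^n$ gives~\eqref{eq:nonpss}.
\end{proof}

Let $\mT$ be reversible with $s$ columns. Reorder these columns by repeatedly taking
the leftmost or the rightmost remaining one. In each row, the first nonzero entry
that we meet is one of the two extreme ones, so it is negative. By
Lemma~\ref{le:ears}(iii), the same basis thus carries $2^{s-1}$ distinct ear
decompositions, where~\cite[Theorem 4.1]{CKR} provides one. Geometrically,
$\vz_{f_1},\dots,\vz_{f_s}$ play the role of consecutive vertices of a Petrie
polygon~\cite{Coxeter} in a cross-section of the Gale cone.

\begin{example}\label{ex:58}
The positive basis $[\,\mI_5\ \mN\,]$ below appears at the end
of~\cite[Section 5]{CKR}. A pivot on entry $(2,1)$ of $\mN$ gives the reversible
tableau $\mT$:
\[
 \mN=\bbm -1&0&0\\-1&-1&1\\-1&-1&1\\0&-1&0\\0&0&-1\ebm,\qquad
 \mT=\bbm -1&1&-1\\-1&1&-1\\-1&0&0\\0&-1&0\\0&0&-1\ebm.
\]
\end{example}

\begin{remark}
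In~\cite[Theorem 4.1(ii)]{CKR}, the lower right block is only required to have no
nonzero nonnegative null vector. In~\eqref{eq:nonpss}, this property can be read from
the signs. That statement also limits the block corresponding to $\mT$ to at most
$\ell$ columns. The matrix $[\,\ve_1\ {-\ve_1}\ {-\ve_1}\ \ve_2\,]\in\R^{2\times4}$
shows that this limit has to be dropped.
\end{remark}

\subsection{Connection with digraphs}

Let $G$ be a connected digraph with a spanning tree. Deleting a tree arc splits the
tree in two, and the arcs of $G$ between the two parts form the \emph{fundamental cut}
of that arc. The \emph{network matrix} has one row for each tree arc. This row has
entry $1$ on the arcs that cross the cut in the direction of the tree arc, $-1$ on the
other arcs of the cut, and $0$ elsewhere. The null vectors of this matrix are the
circulations of $G$, its tableaux correspond to the spanning trees, and it is a PSS
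exactly when $G$ is strongly connected~\cite[Proposition 3.4 and Theorem 3.1]{CKR}.

\begin{corollary}\label{cor:digraph}
Let $G$ be a strongly connected digraph with $n+1\ge2$ vertices and $n+s$ arcs.
\begin{enumerate}
\item[(i)] Given any directed ear decomposition of $G$, one can choose an arc $a_i$ in
the $i$th ear so that the unchosen arcs form a spanning tree with the following
property. In the fundamental cut of each tree arc, the first and the last of the
$a_i$ that occur are both directed against the tree arc.
\item[(ii)] There are directed circuits $C_1,\dots,C_s$ such that, for all $i\le j$,
the characteristic vectors of $C_i,\dots,C_j$ form a basis of the circulations
supported in $C_i\cup\dots\cup C_j$.
\end{enumerate}
\end{corollary}
\begin{proof}
A directed ear decomposition has $s$ ears, and each initial union of ears supports a
positive circulation. Hence (i) follows from Theorem~\ref{th:main}(ii).

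The characteristic vectors of all directed circuits generate the cone of nonnegative
circulations, which has dimension $s$. Apply Theorem~\ref{th:main}(iii), with
$\ell=0$, to the matrix having these vectors as columns. We obtain a basis
$\vc_1,\dots,\vc_s$ of circuit vectors in which every nonzero nonnegative circulation
is positive-ended. Let $\vy$ be a circulation supported in $C_i\cup\dots\cup C_j$. For
small $\delta>0$, both vectors $\vc_i+\dots+\vc_j\pm\delta\vy$ are nonzero and
nonnegative. If $\vy$ had a nonzero coordinate outside $\iv{i}{j}$, one of them would
not be positive-ended.
\end{proof}

Ear decompositions are a standard way to build bases of directed circuits, see for
instance~\cite{RL}. That construction gives (ii) for the initial segments $i=1$.

\section{Optimality of the reversible form}
\label{sec:opt}

We now ask what else could be required of the tableau. The answer is complete when the
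ear decomposition is prescribed. We then consider the case where it can be chosen.

\subsection{Prescribed ear decompositions}

\begin{definition}[Sign rule]
A \emph{sign rule} is a list $(\Sigma_1,\dots,\Sigma_s)$ with
$\Sigma_i\subseteq\{-1,0,1\}^{s-i}$. A transversal \emph{obeys} it if
$\sgn(\vt_e)\in\Sigma_i$ for all $i$ and all $e\in E_i\setminus\{f_i\}$. The rule is
\emph{attainable} if every ear decomposition with $s$ ears, of any PSS in any
dimension, has a transversal that obeys it.
\end{definition}

In other words, a sign rule is a list of the sign vectors that the rows of the tableau
may have.

\begin{theorem}\label{th:rules}
A sign rule is attainable if and only if, for every $i$, there is a signed
lexicographic order $\preceq_i$ such that $\Sigma_i$ contains all sign vectors
$\sigma\preceq_i\zero$. The same holds if only positive bases are considered.
\end{theorem}
\begin{proof}
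Sufficiency is Proposition~\ref{prop:back}. For necessity, suppose that the rule is
attainable for positive bases, and fix $i$.

Let $\vu_1,\dots,\vu_p\in\R^{s-i}$, viewed as vectors of $\R^s$ supported in
$\iv{i+1}{s}$. Take as Gale vectors two copies of each $\ve_j$ with $j\ne i$, and two
copies of each $\ve_i-\vu_h$. In the basis formed by $\ve_i-\vu_1$ and the $\ve_j$
with $j\ne i$, they all have a positive first nonzero coordinate.
By~\eqref{eq:tab} and Lemma~\ref{le:ears}(iii), they define a PSS, whose $j$th ear
consists of the vectors starting in position $j$. It is a positive basis by
Proposition~\ref{prop:shephard}. Any transversal uses some $\ve_i-\vu_k$, and the
offsets in $E_i\setminus\{f_i\}$ are then the vectors $\vu_h-\vu_k$ with
$h\in\iv{1}{p}$. We have shown that
\begin{equation}\label{eq:max}
 \text{for all }\vu_1,\dots,\vu_p,\text{ some }k\text{ satisfies }
 \sgn(\vu_h-\vu_k)\in\Sigma_i\text{ for every }h.
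\end{equation}

Let $\Gamma=\{-1,0,1\}^{s-i}\setminus\Sigma_i$. We claim that every nonempty
$\Gamma'\subseteq\Gamma$ has a coordinate in which exactly one of the signs $1$ and
$-1$ occurs. Otherwise, each coordinate either vanishes on $\Gamma'$ or takes both
signs. By choosing magnitudes one coordinate at a time, we find vectors
$\vv_1,\dots,\vv_p$ with sum $\zero$ whose sign vectors are the elements of $\Gamma'$.
Set $\vu_h=\vv_1+\dots+\vv_h$. With indices taken modulo $p$, we get
$\sgn(\vu_{k+1}-\vu_k)\in\Gamma$ for every $k$. This contradicts~\eqref{eq:max}.

If $\Gamma$ is nonempty, the claim gives a coordinate $j_1$ in which only one nonzero
sign $\varepsilon_{j_1}$ occurs. Apply the claim again to the elements of $\Gamma$
that vanish at $j_1$, and continue until none is left. The coordinates
$j_1,j_2,\dots$ are distinct. Complete them and their signs arbitrarily to a signed
lexicographic order $\preceq_i$. Every $\sigma\in\Gamma$ then satisfies
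$\sigma\succ_i\zero$, as required.
\end{proof}

The last two paragraphs adapt a familiar argument on sign patterns~\cite{BS}. They are
close in spirit to the axiomatic description of lexicographic
preferences~\cite{Fishburn}.

By Theorem~\ref{th:rules}, an attainable rule allows at least
\[
 \sum_{i=1}^s\frac{3^{s-i}+1}{2}=\frac{3^s+2s-1}{4}
\]
sign vectors for the rows, and reversibility achieves this minimum. The condition on
the first nonzero entry alone allows $(3^s-1)/2$.

Say that an ordering of $\iv{1}{s}$ \emph{suits} a tableau if every row has a negative
first nonzero entry when the columns are read in that order. Each suitable ordering
gives an ear decomposition.

\begin{corollary}\label{cor:orders}
Let $\mathcal{O}$ be a family of orderings of $\iv{1}{s}$ that contains the natural
one. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Every ear decomposition with $s$ ears has a transversal whose tableau is
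suited by all orderings in $\mathcal{O}$.
\item[(ii)] Among any three indices, there is one that never precedes both others in
an ordering of $\mathcal{O}$.
\end{enumerate}
In particular, (i) always holds when $|\mathcal{O}|=2$, and the largest size of a
family satisfying (i) is $2^{s-1}$.
\end{corollary}
\begin{proof}
Assume (ii) and fix $i$. For $\pi\in\mathcal{O}$, let $P_\pi$ be the list of the
indices greater than $i$ that precede $i$ in $\pi$, in the order $\pi$. A row of the
$i$th ear starts with a negative entry for $\pi$ exactly when its offset, read along
$P_\pi$, is zero or has a negative first nonzero entry.

Suppose that two lists $P_\pi$ and $P_{\pi'}$ differ at some common position, and let
$j\ne k$ be their entries at the first such position. Among $i,j,k$, the index $j$
comes first in $\pi$, $k$ comes first in $\pi'$, and $i$ comes first in the natural
order. This contradicts (ii). So all the lists are initial segments of the longest
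one. Let $\preceq_i$ be a lexicographic order with positive signs that begins with
this list. Proposition~\ref{prop:back} now gives (i).

If (ii) fails for $i<j<k$, use the construction in the proof of
Theorem~\ref{th:rules} with $\vu_1=\zero$ and $\vu_2=\ve_j-\ve_k$. Every transversal
has a row with support $\{i,j,k\}$ and a positive entry in column $j$ or $k$. Some
ordering of $\mathcal{O}$ meets that entry first, so (i) fails.

Finally, (ii) leaves at most two candidates for the next index after any initial
segment, whence $|\mathcal{O}|\le2^{s-1}$. The family described after
Theorem~\ref{th:main} has this size.
\end{proof}

Condition (ii) is the ``never best'' case of Sen's value restriction in voting
theory~\cite{Sen}.

\subsection{Free ear decompositions}

One might hope to exclude further sign vectors by choosing the ears well. The next
result rules this out.

\begin{proposition}\label{prop:cube}
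For every $s\ge2$, there are $n$ and a positive basis $\mD\in\R^{n\times(n+s)}$ with
the following property. Whenever $\mD\equiv[\,\mI_n\ \mT\,]$ with $\mT$ reversible,
every negative-ended vector of $\{-1,0,1\}^s$ is the sign vector of a row of $\mT$.
\end{proposition}
\begin{proof}
Take as Gale vectors two copies of each vector
\[
 (2s-u_1,\ u_1-u_2,\ \dots,\ u_{s-2}-u_{s-1},\ u_{s-1}),\qquad
 \vu\in\iv{0}{2s}^{s-1}.
\]
These are the integer vectors with sum $2s$ whose partial sums all lie in $[0,2s]$.
They are positive-ended, and they include $2s\,\ve_1,\dots,2s\,\ve_s$. Thus they
define a PSS $\mD$ with a reversible tableau $\mT_0$, and $\mD$ is a positive basis by
Proposition~\ref{prop:shephard}. Thanks to the second copies, each of these vectors
has a negative multiple among the rows of $\mT_0$.

Let $\sigma$ be a positive-ended sign vector that starts at $i$ and ends at $j$. If
$i=j$, it is the sign vector of $2s\,\ve_i$. Otherwise, replace $\sigma_i$ by $s$ and
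$\sigma_j$ by $s-\sum_{i<h<j}\sigma_h$. This gives a Gale vector with sign vector
$\sigma$. Hence $\mT_0$ has the stated property.

The Gale cone is a cone over a cube. The symmetries of the cube extend to linear maps
that permute the Gale vectors, and they act transitively on complete flags of faces.
Given another reversible tableau, we may therefore assume that its ear decomposition
is that of $\mT_0$. By the uniqueness in Theorem~\ref{th:main}(ii), its rows then have
the same sign vectors as those of $\mT_0$.
\end{proof}

\begin{remark}
There is no three-sided form either. For $s\ge3$, double every arc of a directed
circuit on $s-1$ vertices. A spanning tree avoids exactly one pair of parallel arcs,
and these two arcs give the only nonpositive columns of its tableau. Since a suitable
ordering starts with a nonpositive column, no basis offers three starting columns.
\end{remark}

\section{Applications to positive bases}
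\label{sec:pb}

We first combine Theorem~\ref{th:main} with Shephard's criterion to describe all
positive bases. We then return to the critical matrices of~\cite{CKR}. Results are
stated for $\R^n$, and extend to subspaces by appending zero rows.

\subsection{Structure of positive bases of every size}

For a positive basis $\mD\in\R^{n\times(n+s)}$, define $g(\mD)\ge0$ by requiring that
the Gale cone have $s+g(\mD)$ extreme rays. This number is invariant under $\equiv$.

\begin{theorem}\label{th:pb}
Let $s\ge1$. A matrix $\mD\in\R^{n\times(n+s)}$ is a positive basis if and only if
\begin{equation}\label{eq:pb}
 \mD\equiv[\,\mI_n\ \mN\,]\quad\text{with}\quad
 \mN=-\bbm\mI_s\\ \mW\\ \mW\\ \mK+\mH\mW\ebm,
\end{equation}
where, for some $g,r\ge0$ with $s+2g+r=n$,
\begin{enumerate}
\item[(a)] every row of $\mW\in\R^{g\times s}$ is positive-ended;
\item[(b)] $\mK\in\R^{r\times s}$ and $\mH\in\R^{r\times g}$ are nonnegative, and
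$[\,\mK\ \mH\,]$ has no zero row.
\end{enumerate}
The least possible value of $g$ is $g(\mD)$.
\end{theorem}
\begin{proof}
Suppose that~\eqref{eq:pb} holds. The rows of $\mK+\mH\mW$ are nonempty sums of
positive-ended vectors. Thus $\mN$ is reversible and $\mD$ is a PSS. As Gale vectors
of $[\,\mI_n\ \mN\,]$, we can take the rows of $-\mN$ and of $\mI_s$. The Gale cone is
then generated by the rows of $\mI_s$ and $\mW$, each of which occurs at least twice.
By Proposition~\ref{prop:shephard}, $\mD$ is a positive basis. Counting generators
gives $g(\mD)\le g$.

Conversely, let $\mD$ be a positive basis, and let $F$ have a reversible tableau
$\mT$. Choose coordinates such that $\vz_{f_j}=\ve_j$ for all $j$. The other Gale
vectors are the rows of $-\mT$, so all Gale vectors are positive-ended. If $\ve_j$ is
a sum of positive-ended vectors, no summand starts before $j$ or ends after $j$.
Hence each $\ve_j$ spans an extreme ray of the Gale cone.

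By Proposition~\ref{prop:shephard}, each of these $s$ rays contains a row of $-\mT$,
and each of the other $g(\mD)$ extreme rays contains two. After rescaling and
permuting rows, we obtain the blocks $\mI_s$, $\mW$ and $\mW$. Every remaining row is
a nonzero element of the Gale cone, and thus a nontrivial nonnegative combination of
the rows of $\mI_s$ and $\mW$. This gives~\eqref{eq:pb} with $g=g(\mD)$.
\end{proof}

Conditions (a) and (b) involve only signs, so all positive bases can be generated
without testing positive spanning or minimality. Since every PSS contains a positive
basis, the theorem also shows that $\mM$ is a PSS if and only if
$\mM\equiv[\,\mI_n\ \mN\ \mX\,]$ with $\mN$ as in~\eqref{eq:pb} and $\mX$ arbitrary.

The case $g=0$ is the known construction with a nonpositive block $\mN$,
see~\cite{Davis,Regis}. The next corollary says exactly when that construction is
exhaustive. Its last part answers a question raised in~\cite{HJB}.

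\begin{corollary}\label{cor:sizes}
Let $1\le s\le n$, and consider the positive bases $\mD$ of $\R^n$ of size $n+s$.
\begin{enumerate}
\item[(i)] We have $\mD\equiv[\,\mI_n\ \mN\,]$ for some $\mN\le\zero$ if and only if
$g(\mD)=0$.
\item[(ii)] If $s\le2$, then $g(\mD)=0$. If $s\ge3$, the possible values of $g(\mD)$
are exactly $0,1,\dots,\lfloor(n-s)/2\rfloor$.
\item[(iii)] The largest possible number of linear bases among the columns of $\mD$
is $\sum_{j=0}^s2^j\binom sj\binom{n-s}{s-j}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) If $\mN\le\zero$, the Gale cone is an orthant. The converse is given by
Theorem~\ref{th:pb}.

(ii) A pointed cone of dimension $s\le2$ has $s$ extreme rays. In general,
$2g(\mD)\le n-s$ by Theorem~\ref{th:pb}. Let $s\ge3$ and $2g\le n-s$, and give $\mW$
the rows $(1+h,-h,h+h^2,0,\dots,0)$ for $h\in\iv{1}{g}$. Together with
$\ve_1,\ve_2,\ve_3$, they lie on $g+3$ distinct boundary rays of the circular cone
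$\{\vx\in\R^3:x_1+x_2+x_3\ge\|\vx\|_2\}$. These rays and those of
$\ve_4,\dots,\ve_s$ are therefore extreme in the Gale cone, so $g(\mD)=g$.

(iii) Linear bases of $\mD$ are the complements of the sets of $s$ columns with
independent Gale vectors. By~\eqref{eq:pb}, there are $s$ disjoint pairs of twins,
and such a set contains at most one column from each pair. Counting according to the
number $j$ of pairs that it meets gives the upper bound. Equality holds for $g=0$ and
a positive matrix $\mK$ whose square submatrices are all nonsingular.
\end{proof}

Thus $s\in\{1,2,n-1,n\}$ are precisely the cases in which the block $\mW$ is never
needed, and there~\eqref{eq:pb} gives back~\cite[Theorems 5.1, 5.3 and 5.4]{CKR}. For
the next sizes, $2n-2$ and $2n-3$, the block $\mW$ has at most one row.
Example~\ref{ex:58} corresponds to $\mW=[\,1\ {-1}\ 1\,]$.

\subsection{Critical matrices in every dimension}

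Let $\widehat{\mX}$ denote a matrix or vector $\mX$ with a zero row appended. The
notions of~\cite[Definition 5.2]{CKR} can be phrased as follows. A vector $\vv$ is
\emph{critical} if the largest entry of $\widehat{\vv}$ occurs at least twice. A matrix
$\mX$ is \emph{critical} if $\mX\vm$ is critical for all $\vm\ge\zero$.

\begin{theorem}\label{th:critical}
A matrix $\mX\in\R^{p\times q}$ is critical if and only if every row of
$\widehat{\mX}$ is entrywise at most a convex combination of rows that occur at least
twice in $\widehat{\mX}$.
\end{theorem}
\begin{proof}
Let $R$ be the set of repeated rows of $\widehat{\mX}$. If the condition holds and
$\vm\ge\zero$, the largest entry of $\widehat{\mX}\vm$ is attained by a row of $R$,
and so it occurs twice.

Conversely, let $\mX$ be critical. Outside finitely many hyperplanes, a vector
$\vm\ge\zero$ has distinct products with distinct rows. For such $\vm$, the largest
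product must come from a repeated row. So $R$ is nonempty and, by continuity, every
row $\vx$ of $\widehat{\mX}$ satisfies
\[
 \vx^\top\vm\le\max_{\vy\in R}\vy^\top\vm\qquad\text{for all }\vm\ge\zero.
\]
A linear form that is bounded above on the polyhedron $\operatorname{conv}(R)-\R^q_+$
has nonnegative coefficients. Hence no linear form separates $\vx$ from this
polyhedron, and $\vx$ belongs to it.
\end{proof}

For $p\le2$, a matrix is critical exactly when its columns lie in one of finitely many
convex cones~\cite[Proposition 5.2]{CKR}. For $p=3$, the matrix $\widehat{\mX}$ may
also consist of two pairs of equal rows, which adds the three lines spanned by the
vectors $\ve_i+\ve_j$ with $i<j$. For $p\ge4$, no finite list exists. Indeed, with
$\vv_\theta=\ve_1+\ve_2+\theta\ve_3$, the matrix $[\,\vv_\theta\ {-\vv_\theta}\,]$ is
critical for every $\theta\in[0,1]$, while $\vv_\theta-\vv_{\theta'}$ is not critical
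for $\theta>\theta'$.

Now let $\mN\in\R^{n\times s}$ be a negative row echelon matrix. Give
$[\,\mI_n\ \mN\,]$ the ear decomposition of Lemma~\ref{le:ears}(iii), in which every
ear has at least two elements. For $i<s$, let $\mX_i$ be the block of $\mN$ whose rows
are the offsets of $E_i\setminus\{f_i\}$. It is stated in~\cite[Theorem 5.2]{CKR} that
$[\,\mI_n\ \mN\,]$ is a positive basis if and only if all the $\mX_i$ are critical. This
condition is sufficient but not necessary, because only some combinations of the
columns of $\mX_i$ matter. To state the exact condition, let $\mN_i$ be the submatrix
of $\mN$ formed by the rows and columns of the ears $i+1,\dots,s$.

\begin{proposition}\label{prop:fix}
The matrix $[\,\mI_n\ \mN\,]$ is a positive basis if and only if, for every $i<s$, the
vector $\mX_i\vm$ is critical whenever $\vm\ge\zero$ and $\mN_i\vm\le\zero$.
\end{proposition}
\begin{proof}
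Take $\vz_{f_j}=\ve_j$, fix $i$, and write $\vm=(\lambda_{i+1},\dots,\lambda_s)$. For
$e\in E_i$, we have $\vz_e^\top\vl=\lambda_i-\vt_e^\top\vm$. The products
$\vz_f^\top\vl$ are nonnegative on the later ears exactly when $\vm\ge\zero$ and
$\mN_i\vm\le\zero$. On the earlier ears, they can be made nonnegative by choosing
$\lambda_{i-1},\dots,\lambda_1$ large, which does not affect the other ears.

By Proposition~\ref{prop:shephard}, column $e\in E_i$ can therefore be removed if and
only if some such $\vm$ satisfies $\vt_e^\top\vm>\vt_f^\top\vm$ for all
$f\in E_i\setminus\{e\}$. This never happens for $i=s$. For $i<s$, the numbers
$\vt_f^\top\vm$ with $f\in E_i$ are the entries of $\widehat{\mX}_i\vm$, and the result
follows.
\end{proof}

\begin{example}[A positive basis with a noncritical block]
Let
\[
 \mN=\bbm-1&0&0\\-1&-1&1\\0&-1&1\\0&-1&1\\0&0&-1\ebm,
 \qquad\text{so that}\qquad \mX_1=\bbm0&0\\-1&1\ebm.
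\]
The second column of $\mX_1$ is not critical. With $\vw=(0,1,-1)$, the Gale vectors of
$[\,\mI_5\ \mN\,]$ are $\ve_1$, $\vw$ and $\ve_3$, each taken twice, together with
$\ve_1+\vw$ and $\vw+\ve_3$. By Proposition~\ref{prop:shephard}, this matrix is a
positive basis.
\end{example}

Passing to an equivalent matrix does not always restore criticality.

\begin{example}[A positive basis for which $\mX_1$ is never critical]
For each $\vw\in\{-1,1\}^3$, take as Gale vectors two copies of $(1,\vw)$ and one copy
of $(1,\vw/2)$. By Proposition~\ref{prop:shephard}, they define a positive basis of
$\R^{20}$ with $24$ columns. Consider any equivalent matrix $[\,\mI_{20}\ \mN\,]$ with
$\mN$ in negative row echelon form. The set $E_2\cup E_3\cup E_4$ corresponds to a
facet of the cube, and $f_2,f_3,f_4$ correspond to three of its vertices. Let $\vw$ be
the fourth vertex.

Suppose that $\mX_1$ is critical. By Theorem~\ref{th:critical}
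and~\eqref{eq:offset}, every Gale vector of $E_1$ is then a nonnegative combination of
$\vz_{f_2},\vz_{f_3},\vz_{f_4}$ and of the Gale vectors of twin columns of $E_1$. In
particular, $(1,\vw/2)$ is a nonnegative combination of the seven vectors $(1,\vw')$
with $\vw'\ne\vw$. This is impossible, since the linear form
$(\tau,\vu)\mapsto\tau-\vw^\top\vu$ is nonnegative on these seven vectors and equals
$-1/2$ at $(1,\vw/2)$.
\end{example}

\section{Conclusion}

We have shown that the echelon form of a positive spanning set can always be made
reversible, in an essentially unique way once the ears are fixed, and that no further
sign vector can be excluded from its rows. The reversible form leads to an explicit
parametrization of positive bases of all sizes.

Two questions remain open. Theorem~\ref{th:rules} assumes that the ear decomposition
is prescribed, and we do not know the full list of sign rules that become available
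when it can be chosen. It would also be interesting to use the parameters
in~\eqref{eq:pb} to search for positive bases that perform well in direct-search
methods.

\begin{thebibliography}{99}

\bibitem{BS} R.~A. Brualdi and B.~L. Shader, \emph{Matrices of Sign-Solvable Linear
Systems}, Cambridge University Press, 1995.

\bibitem{CKR} D.~Cornaz, S.~Kerleau and C.~W. Royer, \emph{A characterization of
positive spanning sets with ties to strongly edge-connected digraphs}, arXiv preprint,
November 2024. Statement numbers refer to the revised version.

\bibitem{Coxeter} H.~S.~M. Coxeter, \emph{Regular Polytopes}, 3rd ed., Dover, 1973.

\bibitem{DOW} G.~B. Dantzig, A.~Orden and P.~Wolfe, \emph{The generalized simplex
method for minimizing a linear form under linear inequality restraints}, Pacific J.
Math., 5 (1955), pp.~183--195.

\bibitem{Davis} C.~Davis, \emph{Theory of positive linear dependence}, Amer. J. Math.,
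76 (1954), pp.~733--746.

\bibitem{Fishburn} P.~C. Fishburn, \emph{Axioms for lexicographic preferences}, Rev.
Econom. Stud., 42 (1975), pp.~415--419.

\bibitem{HJB} W.~Hare and G.~Jarry-Bolduc, \emph{A deterministic algorithm to compute
the cosine measure of a finite positive spanning set}, arXiv:2004.03507, 2020.

\bibitem{KLT} T.~G. Kolda, R.~M. Lewis and V.~Torczon, \emph{Optimization by direct
search: New perspectives on some classical and modern methods}, SIAM Rev., 45 (2003),
pp.~385--482.

\bibitem{MHLM} S.~Mondal, D.~Han, D.~R. Larson and U.~M. Molter, \emph{The geometry
and classification of positive frames}, arXiv:2611.25201, 2026.

\bibitem{Reay} J.~R. Reay, \emph{A new proof of the Bonnice--Klee theorem}, Proc.
Amer. Math. Soc., 16 (1965), pp.~585--587.

\bibitem{Regis} R.~G. Regis, \emph{On the properties of positive spanning sets and
positive bases}, Optim. Eng., 17 (2016), pp.~229--262.

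\bibitem{RL} G.~Riccardi and N.~Lindner, \emph{Characterizations and complexity of
minimum forward and integer cycle bases}, arXiv:2609.02317, 2026.

\bibitem{Romanowicz} Z.~Romanowicz, \emph{Geometric structure of positive bases in
linear spaces}, Zastos. Mat., 19 (1987), pp.~557--567.

\bibitem{Sen} A.~K. Sen, \emph{A possibility theorem on majority decisions},
Econometrica, 34 (1966), pp.~491--499.

\bibitem{Shephard} G.~C. Shephard, \emph{Diagrams for positive bases}, J. London Math.
Soc. (2), 4 (1971), pp.~165--175.

\bibitem{Zhang} G.~Zhang, \emph{Exact risk ratios for weighted data selection in
linear regression}, arXiv:2608.28007, 2026.

\end{thebibliography}

\end{document}
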